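# Almost-Global Fixed-Time Constrained Attitude Tracking on SO(3): A Corrected Sliding Mode Law with a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper revisits the main theorem of Barman, Kumar, and Gupta on fixed-time attitude tracking under pointing constraints. Two examples show that the theorem is false for the control law with which it is stated. A corrected theorem is proved for a different closed-form sliding mode law under the same assumptions: disjoint forbidden cones, known inertia, unrestricted torque, a bounded disturbance, and an admissible time-varying reference. The law avoids the cones and achieves exact tracking within any prescribed time, from almost every admissible attitude and every angular velocity. Any remaining admissible initial attitude can be covered by adjusting one design map. The proof identifies a full-measure set of admissible attitudes with $\mathbb R^3$, so that safety reduces to boundedness. One scalar differential inequality then gives boundedness and the reaching time.

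## I. Introduction

A spacecraft carrying a sensitive instrument must follow a commanded attitude without pointing the instrument at bright objects. When the maneuver has a deadline, the settling time should also be bounded independently of the initial state.

Artificial potentials give closed-form controllers for such constraints (see, e.g., [2], [3]). However, obstacles generally force a potential to have critical points other than the target [4]. A second approach changes coordinates. Loizou [5] shrinks obstacles to points, and Berkane and Dimarogonas [6] treat conic constraints on a sphere by stereographic projection and feedback linearization. For the boresight direction alone, Shao et al. [7] reach a neighborhood of a fixed goal in prescribed time by rescaling time.

The closest work is [1], which builds a sliding variable from the gradient of a potential on $\mathrm{SO}(3)$. Its main result, [1, Theorem 3], makes four assertions about the resulting closed loop:

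- (a) solutions exist for all time and reach the sliding manifold in fixed time;
- (b) the admissible set is the largest positively invariant set;
- (c) the attitude is admissible at all times;
- (d) a small neighborhood of zero tracking error is almost-globally fixed-time attractive.

The argument uses seven lemmas and two auxiliary theorems, including Hessian estimates, and then a second barrier function with a state-dependent gain. Assertions (b)–(d) fail for that control law, so the theorem cannot be proved as stated. The contributions of this paper are as follows.

(i) A corrected theorem with all four conclusions is proved under the assumptions of [1] (Theorem 2). It departs from the original in two respects: the control law is different, and any one such law excludes a null set of initial attitudes. That set can be moved off any given admissible initial attitude. Conclusion (d) is strengthened to exact tracking. The proof needs no potential, critical-point analysis, or Hessian estimate.

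(ii) Counterexamples to the original statement are given for all values of its gains (Section V). A short proof of a part that survives for the original law is also given (Remark 2).

The design combines known ideas. The collapse of obstacles comes from [5], and projection followed by linearization from [6]. The splitting of an attitude into a direction and a rotation about it follows [8]. Enforcing constraints by bounding a transformed error is the principle of prescribed performance control [9]. The switching curve, and the part of the gain that compensates for its slope, are due to Polyakov [10]. What is added is an explicit coordinate that depends smoothly on the moving reference, together with a direct analysis of the closed loop.

## II. Preliminaries and Problem Statement

### A. Notations

The unit sphere is $\mathbb S^2$, the identity matrix is $\mathbb I$, and $e_1,e_2,e_3$ is the standard basis. The matrix $a^\times$ is defined by $a^\times b=a\times b$. Vectors carry the Euclidean norm and matrices the Frobenius norm. The set-valued function $\operatorname{Sgn}$ equals $\{\operatorname{sgn}s\}$ at $s\ne0$ and $[-1,1]$ at $0$. As in [1], Filippov solutions are the solutions of the inclusion obtained by replacing $\operatorname{sgn}$ with $\operatorname{Sgn}$ in each component.

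### B. Definitions and Lemmas

**Definition 1.** A forward invariant set is *almost-globally fixed-time attractive* if there is a $T<\infty$ such that solutions from almost every admissible initial state lie in it for all $t\ge T$.

The following standard existence result is also used in [1].

**Lemma 1** ([11, Ch. 2, §7]). *Let $H(t,\xi)\subset\mathbb R^N$ be nonempty, compact, and convex for $t\geq0$ and $\xi\in\mathbb R^N$. Suppose that $H$ is measurable in $t$, upper semicontinuous in $\xi$, and bounded on bounded sets. Then $\dot\xi\in H(t,\xi)$ has a local solution from every initial state. A solution that stays bounded on a bounded interval can be continued beyond it.*

For a rotation $Q$ with $\operatorname{tr}Q>-1$, the Rodrigues vector $r=r(Q)$ is defined by $r^\times=(Q-Q^\top)/(1+\operatorname{tr}Q)$. It identifies these rotations diffeomorphically with $\mathbb R^3$, with inverse
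$$Q=\mathbb I+\frac{2\,(r^\times+(r^\times)^2)}{1+\|r\|^2}.$$

**Lemma 2.** *For $g\in\mathbb S^2$, the map $Q\mapsto(Qg,\ g\cdot r(Q))$ is a diffeomorphism from $\{\operatorname{tr}Q>-1\}$ onto $(\mathbb S^2\setminus\{-g\})\times\mathbb R$.*

*Proof.* Choose axes with $g=e_3$ and put $\xi=Qg$. The formula for $Q$ gives
$$1+\xi_3=\frac{2(1+r_3^2)}{1+\|r\|^2}>0,\qquad \frac{\xi_1+\mathrm i\xi_2}{1+\xi_3}=\frac{r_1+\mathrm ir_2}{r_3+\mathrm i}.$$
The last expression is the stereographic coordinate of $\xi$. Together with $r_3$, it defines a diffeomorphism $\mathbb R^3\to\mathbb C\times\mathbb R$. ∎

### C. Spacecraft Attitude Kinematics and Dynamics

The attitude $R$, angular velocity $\omega$, and reference $R_d$ satisfy
$$\dot R=R\omega^\times,\qquad I\dot\omega=-\omega\times I\omega+\tau+\tau_d,\qquad \dot R_d=R_d\omega_d^\times. \tag{1}$$
Here $I$ is the known symmetric positive definite inertia matrix, $\tau$ is the control, and $\tau_d$ is the disturbance. The tracking errors are $R_e=R_d^\top R$ and $e_\omega=\omega-R_e^\top\omega_d$.

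**Assumption 1.** The signal $\omega_d$ is locally absolutely continuous, with $\dot\omega_d$ locally bounded. The disturbance is measurable, and $\|\tau_d\|\le\bar\tau_d$ for a known $\bar\tau_d$.

### D. Attitude Pointing Constraints and Forbidden Regions

Let $g\in\mathbb S^2$ be the body-fixed boresight. For inertial directions $y_i\in\mathbb S^2$ and angles $\theta_i\in(0,\pi)$, $i=1,\dots,n$, put
$$\mathcal K_i=\{x\in\mathbb S^2:y_i\cdot x\ge\cos\theta_i\},\qquad \mathcal F=\mathbb S^2\setminus\textstyle\bigcup_i\mathcal K_i .$$
The admissible set, written $\operatorname{int}(\mathcal M)$ in [1], is
$$\mathcal A(R_d)=\{R\in\mathrm{SO}(3):Rg\in\mathcal F,\ \operatorname{tr}(R_d^\top R)>-1\}.$$

**Assumption 2.** $R(0)\in\mathcal A(R_d(0))$, and $R_d(t)g\in\mathcal F$ for all $t\ge0$.

**Assumption 3.** The caps $\mathcal K_i$ are pairwise disjoint.

### E. Problem Statement

The task is to find a feedback that keeps $R(t)$ in $\mathcal A(R_d(t))$ and drives $(R_e,e_\omega)$ to $(\mathbb I,0)$ within a prescribed time. No bound is imposed on $\omega(0)$. No uniform bound is imposed on the speed of the reference or on its clearance from the cones.

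## III. An Attitude Error Coordinate on SO(3)

The coordinate is built by collapsing the caps to points, projecting to a plane, and stretching the part of that plane visible from the target.

*Collapse.* Call a smooth map $C:\mathbb S^2\to\mathbb S^2$ a *collapsing map* if it sends the caps $\mathcal K_i$ to distinct points $p_i$ and maps $\mathcal F$ diffeomorphically onto $\mathbb S^2\setminus\{p_1,\dots,p_n\}$.

To obtain one, choose $\delta>0$ so that the enlarged closed caps of radii $\theta_i+\delta<\pi$ are disjoint. Let $\chi$ be smooth and nondecreasing, zero on $(-\infty,0]$, positive on $(0,\infty)$, and one on $[\delta,\infty)$. In the $i$th enlarged cap, move each point along its meridian, changing its angular distance from $y_i$ from $\vartheta$ to $\vartheta\chi(\vartheta-\theta_i)$. Leave all other points fixed. The new distance vanishes for $\vartheta\le\theta_i$ and has positive derivative for $\vartheta>\theta_i$. This is therefore a collapsing map, with $p_i=y_i$.

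*Projection.* Fix a collapsing map $C$. For $R_dg\in\mathcal F$, put
$$o=C(R_dg),\qquad \nu=C(-R_dg),\qquad P(x)=\frac{x-\nu}{\|x-\nu\|^2}.$$
The stereographic projection $P$ maps $\mathbb S^2\setminus\{\nu\}$ diffeomorphically onto the plane $\{\xi:\xi\cdot\nu=-1/2\}$. A point of $\mathcal F$ shares its image under $C$ with no other point. Hence $o\ne\nu$ and $o\neq p_i$. By Lemma 2, also $C(Rg)\ne\nu$ for $R\in\mathcal A(R_d)$. For such $R$, define
$$w=P(C(Rg))-P(o)\in\nu^\perp,\qquad \psi=g\cdot r(R_e). \tag{2}$$

If $p_i\ne\nu$, the $i$th cap has become the point $a_i=P(p_i)-P(o)\ne0$. This point can escape to infinity as $R_d$ moves, so we use instead
$$b_i=\frac{\|o-\nu\|^2(p_i-\nu)-\|p_i-\nu\|^2(o-\nu)}{\|p_i-o\|^2},$$
which is smooth in $R_d$. For $p_i\ne\nu$, the identity $\|a_i\|=\|p_i-o\|/(\|p_i-\nu\|\,\|o-\nu\|)$ gives $b_i=a_i/\|a_i\|^2$. For $p_i=\nu$, we have $b_i=0$.

*Stretch.* Define
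$$m_i(w)=1-b_i\cdot w+\sqrt{(1-b_i\cdot w)^2+\|b_i\times w\|^2}\ \ge0. \tag{3}$$
If $b_i=0$, then $m_i\equiv2$. Otherwise $m_i$ vanishes exactly on the ray $\{sa_i:s\ge1\}$ behind the obstacle. The error coordinate and its domain are
$$z=\Phi(R,R_d)=\kappa(w)\,w+\psi\,\nu,\qquad \kappa(w)=1+\sum_{i=1}^n\frac1{m_i(w)}, \tag{4}$$
$$\mathcal D(R_d)=\{R\in\mathcal A(R_d):m_i(w)>0\text{ for all }i\}.$$

**Theorem 1.** *Under Assumption 3, the following hold for references with $R_dg\in\mathcal F$.*

*(i) For every collapsing map, $\Phi$ is smooth on the open set of pairs $(R,R_d)$ with $R\in\mathcal D(R_d)$, and $\mathcal A(R_d)\setminus\mathcal D(R_d)$ has measure zero.*

*(ii) For every collapsing map, $\Phi(\cdot,R_d)$ is a diffeomorphism from $\mathcal D(R_d)$ onto $\mathbb R^3$ that sends $R_d$ to $0$.*

*(iii) Given $R_d$ and $R_0\in\mathcal A(R_d)$, some collapsing map has $R_0\in\mathcal D(R_d)$.*

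*Proof.* (i) The domain is defined by strict inequalities between continuous functions, so it is open. The radicand in (3) vanishes only where $m_i=0$, so $\Phi$ is smooth on it. By Lemma 2 and the properties of $C$ and $P$, the map
$$(w,\psi):\mathcal A(R_d)\to\big(\nu^\perp\setminus\{a_i:p_i\ne\nu\}\big)\times\mathbb R$$
is a diffeomorphism. It takes $\mathcal D(R_d)$ onto $\Omega\times\mathbb R$, where $\Omega$ is the plane $\nu^\perp$ without the rays behind the $a_i$. These finitely many rays have zero area.

(ii) It suffices to show that $w\mapsto\kappa(w)w$ is a diffeomorphism from $\Omega$ onto $\nu^\perp$. For a unit vector $u\in\nu^\perp$, the set $\{s\geq 0:su\in\Omega\}$ is an interval $[0,s_*)$. For $0<s<s_*$,
$$\frac{m_i(su)}{s}=\lambda+\sqrt{\lambda^2+\|b_i\times u\|^2},\qquad \lambda=\frac1s-b_i\cdot u .$$
This expression is nondecreasing in $\lambda$, hence nonincreasing in $s$. Therefore
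$$s\,\kappa(su)=s+\sum_i\frac{s}{m_i(su)}$$
has derivative at least $1$. It tends to infinity as $s\uparrow s_*$, since either $s_*=\infty$ or some $m_i$ tends to zero.

Thus the map takes each ray of $\Omega$ from the origin bijectively onto the full ray. Its Jacobian determinant at $su$ is $\kappa\cdot\frac{d}{ds}(s\kappa)\ge1$, so it is a diffeomorphism. Finally, $R=R_d$ gives $w=0$ and $\psi=0$.

(iii) Let $w_0$ be the value of $w$ at $R_0$. Then $R_0\in\mathcal D(R_d)$ exactly when the segment $[0,w_0]$ contains no $a_i$. Neither endpoint is an $a_i$. For each $a_i$ on the segment, take a small disc about $p_i$. Choose these discs disjoint and avoiding $o$, $\nu$, $C(R_0g)$, and the other $p_j$. Compose $C$ with a diffeomorphism, supported in the discs, that moves each such $p_i$ off the arc corresponding to the segment. The result is a collapsing map with the same $o$, $\nu$, and $w_0$, and with no $a_i$ on the segment. ∎

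## IV. Design of the Constrained Fixed-Time Sliding Mode Controller

Along (1), the chain rule gives $v:=\dot z=J\omega+J_d\omega_d$. The $3\times3$ matrices $J$ and $J_d$ represent the derivatives of $\Phi$ in its two arguments and are smooth in $(R,R_d)$. By Theorem 1(ii), $J$ is invertible. Differentiating again gives
$$\dot v=f+JI^{-1}(\tau+\tau_d),\qquad f=\dot J\omega+\dot J_d\omega_d+J_d\dot\omega_d-JI^{-1}(\omega\times I\omega),$$
where $f$ is a known function of $(R,\omega,R_d,\omega_d,\dot\omega_d)$.

Choose $k>0$ and put $h(s)=k^2(s+s^3)$. For $j=1,2,3$, define the sliding variables and gains
$$S_j=v_j|v_j|+h(z_j),\qquad \Gamma_j=k(1+v_j^2)+\tfrac12h'(z_j)+\bar\tau_d\|JI^{-1}\|.$$
The control law, defined for $R\in\mathcal D(R_d)$, is
$$\tau=-IJ^{-1}\Big(f+\sum_{j=1}^3\Gamma_j\operatorname{sgn}(S_j)\,e_j\Big). \tag{5}$$
For $c>0$, let
$$\mathcal E_c=\{(z,v):|z_j|\le c,\ |S_j|\le h(c),\ j=1,2,3\}.$$
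Since $v_j^2\le2h(c)$ on $\mathcal E_c$, these sets are compact neighborhoods of the origin that shrink to it as $c\to0$. Their union is $\mathbb R^6$. Expressed in $(R_e,e_\omega)$, they are neighborhoods of $(\mathbb I,0)$ that depend on time through $R_d$ and $\omega_d$.

**Theorem 2.** *Let Assumptions 1–3 hold, and apply (5) to (1) with a collapsing map for which $R(0)\in\mathcal D(R_d(0))$. By Theorem 1, any fixed collapsing map qualifies for almost every admissible $R(0)$, and every admissible $R(0)$ has a map that qualifies. Then the following hold for every $\omega(0)\in\mathbb R^3$.*

*(i) A Filippov solution exists. Every solution extends to all $t\ge0$ and satisfies $S(t)=0$ for $t\ge\pi/k$.*

*(ii) The domain $\mathcal D(R_d(t))$ is positively invariant. It is thus the largest positively invariant set of attitudes on which the law is defined.*

*(iii) $R(t)\in\mathcal A(R_d(t))$ for all $t\ge0$, in both the reaching and the sliding phase.*

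*(iv) $(R_e(t),e_\omega(t))=(\mathbb I,0)$ for all $t\ge(\pi+4)/k$. For each fixed collapsing map, every $\mathcal E_c$ is forward invariant and almost-globally fixed-time attractive.*

*Proof.* By Theorem 1, $(R,\omega)\mapsto(z,v)$ is a diffeomorphism from $\mathcal D(R_d)\times\mathbb R^3$ onto $\mathbb R^6$. Both it and its inverse depend smoothly on $(R_d,\omega_d)$. The closed loop is therefore equivalent to the inclusion
$$\dot z_j=v_j,\qquad \dot v_j\in-\Gamma_j\operatorname{Sgn}(S_j)+(JI^{-1}\tau_d)_j \tag{6}$$
on all of $\mathbb R^6$. By Assumption 1, Lemma 1 applies to (6). At almost every time with $S_j\ne0$,
$$\operatorname{sgn}(S_j)\,\dot v_j\le-k(1+v_j^2)-\tfrac12h'(z_j). \tag{7}$$

(i) Since $\dot S_j=2|v_j|\dot v_j+h'(z_j)v_j$ and $h'>0$, inequality (7) gives $\operatorname{sgn}(S_j)\dot S_j\le0$. Hence $|S_j|$ is nonincreasing.

If $|S_j|\le h(c)$ and $|z_j|>c$, then $v_j|v_j|=S_j-h(z_j)$ has the sign opposite to $z_j$, so $|z_j|$ decreases. Thus each $\mathcal E_c$ is forward invariant. Every solution starts in some $\mathcal E_c$, so it stays bounded and extends to all $t\ge0$.

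Suppose that $S_j$ has no zero on $[0,\pi/k]$. Its sign is then constant there, and (7) gives
$$\frac{d}{dt}\big(\operatorname{sgn}(S_j)\arctan v_j\big)\le-k .$$
So $\arctan v_j$ changes by at least $\pi$, which is impossible. Hence $S_j$ vanishes by time $\pi/k$. It stays zero because $|S_j|$ is nonincreasing.

(ii), (iii) For all $t\geq0$,
$$R(t)=\Phi(\cdot,R_d(t))^{-1}(z(t))\in\mathcal D(R_d(t))\subset\mathcal A(R_d(t)).$$

(iv) Once $S_j=0$, we have $v_j=-\operatorname{sgn}(z_j)\sqrt{h(|z_j|)}$. Thus $|z_j|$ is nonincreasing, and it reaches zero within a further time
$$\int_0^\infty\frac{ds}{\sqrt{h(s)}}\le\frac1k\Big(\int_0^1s^{-1/2}ds+\int_1^\infty s^{-3/2}ds\Big)=\frac4k .$$
From then on $z=v=0$. By Theorem 1(ii), $R\equiv R_d$ on this interval, and so $e_\omega=0$. Invariance of $\mathcal E_c$ was shown in (i), and the excluded initial states form a null set by Theorem 1(i). ∎

**Remark 1.** A deadline $T$ is met by taking $k=(\pi+4)/T$. No torque bound uniform in the initial state is claimed.

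## V. Results and Discussions

This section shows why the control law had to be changed. The potential of [1] is $\Psi=\Psi_x(1-\Psi_y)$, where $\alpha>0$ and
$$\Psi_x=2-\sqrt{1+\operatorname{tr}R_e},\qquad \Psi_y=\frac1\alpha\sum_i\ln\frac{\cos\theta_i-y_i\cdot Rg}{1+\cos\theta_i}.$$
Its gradient in body coordinates is
$$e_r=\frac{(1-\Psi_y)\sqrt{1+\operatorname{tr}R_e}}{2}\,r(R_e)+\frac{\Psi_x}{\alpha}\sum_i\frac{g\times R^\top y_i}{\cos\theta_i-y_i\cdot Rg}. \tag{8}$$
The formula printed in [1] has $(R_e^\top g)\times(R_d^\top y_i)$ in the last numerator, although the proofs there treat $e_r$ as the gradient. We use (8). Example 1 applies unchanged to the printed formula.

The sliding variable of [1] is $\sigma=e_\omega+G(e_r)$. The map $G$ is $C^1$, the vector $G(e)$ is a nonnegative multiple of $e$, and $e\cdot G(e)\ge\beta_2\|e\|^{q+1}$ with $\beta_2>0$ and $q>1$. The torque is designed to give
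$$I\dot\sigma=\tau_d-\beta_3\|\sigma\|^{p_1-1}\sigma-\beta_4\|\sigma\|^{q_1-1}\sigma-\gamma\operatorname{sgn}\sigma ,$$
where $\beta_3,\beta_4>0$ and $0<p_1<1<q_1$. The gain $\gamma\ge\sup\|\tau_d\|$ may depend on the state. Consequently,
$$\frac{d}{dt}\Big(\tfrac12\sigma^\top I\sigma\Big)\le-\beta_3\|\sigma\|^{p_1+1}-\beta_4\|\sigma\|^{q_1+1}. \tag{9}$$
In particular, $\|\sigma(t)\|\le c_I\|\sigma(0)\|$ for a constant $c_I$ that depends only on $I$.

Both examples use $Q(\phi)=\exp(\phi e_3^\times)$ and the data
$$g=e_1,\qquad y_1=Q(\pi/4)e_1,\qquad y_2=Q(3\pi/4)e_1,\qquad \theta_1=\theta_2=\pi/8 .$$
The two caps are disjoint. The boresight $Q(\phi)g$ lies in $\mathcal F$ for $\phi\in\Lambda=(3\pi/8,5\pi/8)$, and it touches a cap at each endpoint of $\Lambda$. Whenever $R$ and $R_d$ are rotations about $e_3$, the vector $e_r$ is parallel to $e_3$.

**Example 1 (assertions (b) and (c) fail).** Let $R_d(t)=Q(\phi_d(t))$ with $\phi_d(t)=-\frac{3\pi}4\sin^2\frac{\pi t}2$. Take $R(0)=Q(\pi/2)$ and choose $\omega(0)$ so that $\sigma(0)=0$. With any disturbance allowed by Assumption 1, all three assumptions hold.

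Suppose that a solution remains admissible on $[0,1]$. By (9), $\sigma\equiv0$, so $\dot R_e=-R_eG(e_r)^\times$. This vector field is locally Lipschitz and tangent to the circle of rotations about $e_3$. By uniqueness, $R(t)=Q(\phi(t))$ with $\phi$ continuous, and admissibility confines $\phi$ to $\Lambda$.

The difference $\phi-\phi_d$ equals $\pi/2$ at $t=0$ and exceeds $9\pi/8$ at $t=1$. It therefore equals $\pi$ at some time. At that time $\operatorname{tr}R_e=-1$, which contradicts admissibility.

**Example 2 (assertion (d) fails, even for a constant reference).** Let $R_d\equiv\mathbb I$. The function $\Psi(Q(\phi))$ tends to infinity at both ends of $\Lambda$, so it has a minimizer $\phi_*\in\Lambda$. At $R_*=Q(\phi_*)$, the vector $e_r$ is parallel to $e_3$ and satisfies $e_r\cdot e_3=d\Psi/d\phi=0$. Hence $R_*$ is a second critical point for every $\alpha$. This contradicts [1, Theorem 1(ii)] and the bound $\Psi\le B\|e_r\|^2$ of [1, Lemma 7], on which the convergence proof rests.

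Let $\mathcal B\subset\mathcal A(\mathbb I)$ be a compact neighborhood of $R_*$ in which all rotation angles exceed $3\pi/8$. On $\mathcal B$, we have $\|G(e_r)\|\le L\|R-R_*\|$ for some $L$. While $R\in\mathcal B$,
$$\|\dot R\|=\sqrt2\,\|\sigma-G(e_r)\|\le\sqrt2\,\big(c_I\|\sigma(0)\|+L\|R-R_*\|\big).$$
Moreover, $\sigma(0)\to0$ as $(R(0),\omega(0))\to(R_*,0)$. By Grönwall's inequality, for every $T$ there is an open neighborhood of $(R_*,0)$ from which no solution leaves $\mathcal B$ by time $T$. This neighborhood has positive measure. Therefore no target set whose attitude errors are at most $3\pi/8$ is almost-globally fixed-time attractive.

**Remark 2.** Two properties of the original law, with $e_r$ as in (8), hold on the interval of existence of a solution. First, $V=\frac12\sigma^\top I\sigma$ satisfies $\dot V\le-c_1V^{(p_1+1)/2}-c_2V^{(q_1+1)/2}$ by (9), with $c_1,c_2>0$. The reciprocal of this decay rate is integrable on $(0,\infty)$, so the reaching time has a fixed bound. Second, for constant $R_d$,
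$$\dot\Psi=e_r\cdot(\sigma-G(e_r))\le\|e_r\|\,\|\sigma\|-\beta_2\|e_r\|^{q+1}\le\beta_2^{-1/q}\|\sigma\|^{1+1/q}.$$
The last step holds because the middle expression is negative when $\beta_2\|e_r\|^q>\|\sigma\|$. Since $\sigma$ is bounded, $\Psi$ grows at most linearly. As $\Psi$ is infinite on the cone boundaries, no cone is approached in finite time. This replaces the auxiliary barrier argument of [1] for the cones, but it does not exclude reaching $\operatorname{tr}R_e=-1$.

## VI. Conclusions

The main theorem of [1] fails for its potential-based control law. Under the same assumptions, the law (5) gives global existence, fixed-time reaching, constraint satisfaction, and exact tracking in a prescribed time. One collapsing map serves almost every admissible initial attitude, and every admissible initial attitude is served by some map. The proof consists of a change of coordinates and the scalar inequality (7).
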